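# 1-BIT SENSING OF POSITIVE SEMI-DEFINITE TOEPLITZ MATRICES VIA RANK-1 MEASUREMENTS: OPTIMAL RATES FOR ANY NUMBER OF SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of a real $n\times n$ Toeplitz covariance matrix of unit Frobenius norm, consisting of a positive semi-definite (PSD) part of rank $r\le n/2$ plus white noise. Each of $m$ sensors observes $T$ Gaussian snapshots and reports the sign of one Gaussian rank-1 measurement of its sample covariance. Let $d=r\log(n/r)$ and $\sigma=t/\sqrt T$, where $t$ is a known bound on the trace. We give an estimator, built from $O(\log m)$ convex programs, whose Frobenius error is
$$O\Big(d/m+\sqrt{(\sigma+\sigma^2)\,d/m}\Big)$$
with probability $0.9$. There is no bias term, and no assumption on frequency separation or condition number. For finite $T$ we assume that the trace is at least $1.1$, which excludes nearly rank-1 matrices. For error-free measurements ($T=\infty$) this is not needed, and the error is $O(r\log(n/r)/m)$. For large $n$, $r\ge4$ and $\sqrt r\le t\le\sqrt n$, we prove that the bound, capped at $1$, is minimax optimal for these measurements up to a constant factor.

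**Index Terms**— 1-bit compressed sensing, Toeplitz covariance, rank-1 measurement matrix, frugal sensing, minimax rate

## 1. INTRODUCTION

1-bit compressed sensing [2] reconstructs a signal from signs. One proposed use is spectrum sensing, in which each sensor filters what it receives, averages, and reports a single bit [3, 4]. The unknown is then a PSD Toeplitz matrix, whose rank is small when the spectrum has few lines. The basic design question is how many sensors are needed and how long each must listen.

Wang, Wang, Zhang and Long [1] studied the bits $\operatorname{sign}(a^T\Sigma b)$ with Gaussian $a,b$. For a rank-$r$ PSD matrix with condition number $\kappa$ and $r>5\kappa^5$, they bound the error by $O(\sqrt{nr\log n/m})$ plus a bias $O(\kappa^{10}/r)$. They leave Toeplitz matrices and noisy bits as future work. Chi and Fu [4] study the complex version of the same measurements. They obtain error $O(\log^2n/\sqrt m)$ for Toeplitz matrices of rank one, and leave higher rank open because the mean of their back-projection need not be Toeplitz. They handle finitely many snapshots by requiring every bit to agree with its error-free value.

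Other results concern different measurements. Without quantization, $O(r\log^{10}n)$ quadratic measurements determine a rank-$r$ Toeplitz covariance [5], and $O(r\log^2n)$ dense Gaussian measurements determine a rank-$r$ Hankel matrix [6]. The works [7, 8] quantize linear measurements or entries of the signal itself. Error of order $1/m$, up to logarithms, is known for sparse vectors and low-rank matrices under dense Gaussian 1-bit measurements [9–11].

In this paper we determine the minimax error for Toeplitz matrices in the model of [1], for every number of snapshots (Theorems 1 and 2). For example, consider rank $r$ without white noise, with $r$ between a large constant and $n/2$. Exclude nearly rank-1 matrices if $T<\infty$. The number of sensors necessary and sufficient for a small error $\varepsilon$ is then
$$m\asymp r\log\frac nr\,\Big(\frac1\varepsilon+\frac{\sqrt{r/T}}{\varepsilon^2}+\frac{r/T}{\varepsilon^2}\Big).\tag{1}$$
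In particular, one snapshot per sensor is enough for consistent recovery.

The main obstacle is that the noise in a bit depends on $a^T\Sigma a$ and $b^T\Sigma b$. Its law is therefore not a function of $a^T\Sigma b$ alone, and it involves $\operatorname{tr}\Sigma$, which a small Frobenius error controls poorly. We fit the trace separately and use a reflection symmetry to show that the error of this fit hardly affects the update.

Several ingredients have precedents. Back-projecting residuals is the idea of [9, 12]. Keeping only samples near the current decision boundary comes from halfspace learning [13]. Lemma 1 is an elementary finite analogue of the dyadic decomposition of trace-class Hankel operators [14].

*Notations:* $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, and eigenvalues $\lambda_i$ are in decreasing order. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. We write $z_M=a^TMb$ and $q_M(a)=a^TMa-\operatorname{tr}M$. Toeplitz matrices are real and symmetric.

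## 2. 1-BIT SENSING OF TOEPLITZ MATRICES VIA RANK-1 MEASUREMENTS

Fix $1\le r\le n/2$. The unknown matrix is
$$\Sigma=L+\nu I,\quad L\succeq0\text{ Toeplitz},\quad \nu\ge0,\quad\|\Sigma\|_F=1,\quad \tau_*:=\operatorname{tr}\Sigma\le t.\tag{2}$$
Sensor $k$ forms the sample covariance $\hat\Sigma_k=T^{-1}\sum_i x_{ki}x_{ki}^T$ of its own $T$ independent $\mathcal N(0,\Sigma)$ snapshots. It reports
$$y_k=\operatorname{sign}(a_k^T\hat\Sigma_kb_k),$$
where $a_k,b_k\sim\mathcal N(0,I_n)$ are independent and known to the decoder. For $T=\infty$ we set $\hat\Sigma_k=\Sigma$. Put $\sigma=t/\sqrt T$ and $\sigma_*=\tau_*/\sqrt T$.

Always $\tau_*\ge1$. **For finite $T$ we assume $\tau_*\ge1.1$.** This holds whenever half of the power lies at distance at least $2/n$ from the frequencies $0$ and $1/2$. Indeed, let $f,f'$ be independent draws from the normalized spectrum, and let $k_n(x)=(\sin\pi nx/(n\sin\pi x))^2$. Then $\tau_*^{-2}=\frac12\mathbb E[k_n(f-f')+k_n(f+f')]$. For $f$ at that distance, one of the two terms is at most $1/16$, so $\tau_*\ge8/7$.

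**The law of a bit.** Let $s_\Sigma=(a^T\Sigma a\cdot b^T\Sigma b)^{1/2}$ and $D_\Sigma=s_\Sigma^2-z_\Sigma^2$. Regress $b^Tx_i$ on $a^Tx_i$. Given $(a,b)$, the bit then has the law of
$$\operatorname{sign}\big(\chi z_\Sigma/\sqrt{D_\Sigma}+g'\big)=\operatorname{sign}(z_\Sigma+\xi s_\Sigma),\qquad \xi=g'/\sqrt{g'^2+\chi^2},\tag{3}$$
where $\chi^2\sim\chi_T^2$ and $g'\sim\mathcal N(0,1)$ are independent. Thus
$$\mathbb E[y\mid a,b]=\psi_\Sigma:=\theta(z_\Sigma/s_\Sigma),\qquad\theta(\rho)=\mathbb E\operatorname{sign}(\rho+\xi).$$
The density of $\xi$ is $c_T(1-x^2)^{T/2-1}$ on $(-1,1)$, with $c_T\asymp\sqrt T$. Hence $\mathbb E\xi^4\lesssim T^{-2}$, $|\theta(\rho)|\asymp\min(1,\sqrt T|\rho|)$, and
$$\theta'(\rho)+|\rho\theta''(\rho)|\lesssim\sqrt T e^{-T\rho^2/4}\ \ \big(|\rho|\le\tfrac12\big),\qquad\theta'(\rho)\gtrsim\sqrt T\ \ \big(|\rho|\le\tfrac1{2\sqrt T}\big).\tag{4}$$
For $T=\infty$ we have $\xi=0$ and $\theta=\operatorname{sign}$.

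**Selected measurements.** Let $X$ be a symmetric matrix with $\|X\|_F=1$, which will be the current estimate. Put
$$\mu=\|Xb\|,\qquad u=Xb/\mu,\qquad g=a^Tu,\qquad a_0=a-gu.$$
Then $z_X=g\mu$, and $g\sim\mathcal N(0,1)$ is independent of $(a_0,b)$. For a large constant $R$ and a small constant $h$, define
$$\mathcal E=\{R^{-1}\le\mu\le R,\ \ |a_0^TXu|\le R,\ \ q_X(a_0),q_X(b)\in[-1,R]\},\qquad K=1_{\mathcal E}\,1_{\{|g|\le h\}}.$$
On $\{K=1\}$, and for a trial trace $\tau\ge1.1$, the predicted mean of the bit is
$$\psi_\tau=\theta(z_X/s_\tau),\qquad s_\tau=\sqrt{(\tau+q_X(a))(\tau+q_X(b))}.$$
There $|q_X(a)-q_X(a_0)|\le2Rh+h^2\le0.05$ for small $h$, so
$$\tau+q_X(a)\asymp\tau+q_X(b)\asymp\tau,\qquad |z_X|/s_\tau\le1/4.\tag{5}$$
For $T=\infty$ we simply set $\psi_\tau=\operatorname{sign}g$.

**The estimator.** Let $\mathcal P_\gamma(Y)=L'+\nu'I$, where $(L',\nu')$ minimizes
$$\tfrac12\|L'+\nu'I-Y\|_F^2+\gamma\operatorname{tr}L'\quad\text{over Toeplitz }L'\succeq0\text{ and }\nu'\ge0.$$
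Up to normalization, this is the program of [1] with a Toeplitz constraint and a free noise floor. The decoder knows $r,t,T$, a target error $\varepsilon$ and a failure probability $\delta$. Each average $\hat{\mathbb E}$ below uses a fresh batch of sensors. The batch sizes and the absolute constants $c_0,c_1,c_2,\eta,\varepsilon_0$ are fixed in the proof of Theorem 1.

Start with
$$\tilde X=\mathcal P_\gamma(\hat{\mathbb E}[yab^T]),\qquad\gamma=\frac{c_0}{(1+\sigma)\sqrt r},\qquad\hat\kappa=\|\tilde X\|_F,\qquad X_0=\tilde X/\hat\kappa.$$
Let $\varepsilon_j=\varepsilon_0(1-c_1)^j$, and let $J$ be the first index with $\varepsilon_J\le\varepsilon/\sqrt2$. For $j=0,\dots,J-1$, do the following with $X=X_j$.

1. Let $\hat\tau$ be a zero in $[1.1,t]$ of the nondecreasing function $\hat F(\tau)=\hat{\mathbb E}[K(y-\psi_\tau)\operatorname{sign}g]$. If there is none, take $1.1$ when $\hat F>0$ and $t$ when $\hat F<0$. Skip this step if $T=\infty$.
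2. Compute $\hat G=\hat{\mathbb E}[K(y-\psi_{\hat\tau})a_0b^T]$.
3. Let $X_{j+1}$ be $\mathcal P_{\gamma_j}(X_j+\eta\hat G/\hat\kappa)$ scaled to unit norm, where $\gamma_j=c_2\varepsilon_j/\sqrt r$.

The output is $\hat X=X_J$. The sensors receive no feedback.

## 3. RECOVERY ERROR ANALYSIS

We use three standard facts. Let $Q$ be a polynomial of degree $k$ in Gaussian variables.

- Hypercontractivity gives $\|Q\|_{L^p}\le(p-1)^{k/2}\|Q\|_{L^2}$ for $p\ge2$ [15]. Consequently $\mathbb P(Q\ge\mathbb EQ)\ge c(k)>0$.
- The Carbery–Wright inequality gives $\mathbb P(|Q|< x\,\mathbb E|Q|)\le C(k)x^{1/k}$ [16].
- If $\mathbb E|V|^p\le v(Cp)^p$ for all integers $p\ge2$, then the mean of $N$ copies of $V$ deviates from $\mathbb EV$ by $x$ or more with probability at most $2\exp(-cN\min(x^2/v,x))$. This is Bernstein's inequality [17].

Our first lemma is the only place where the Toeplitz structure is exploited.

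**Lemma 1.** *There are at most $16n$ matrices $A_i$, with $\|A_i\|_F\le8$, such that every Toeplitz $H$ can be written as $H=\sum x_iA_i$ with $\|x\|_1\le5\|H\|_*$ and $\|x\|_2\le2\|H\|_F$.*

*Proof.* Reverse the columns of $H$ to get a matrix with entries $H_{i,n+1-j}=\beta_{i+j}$. The values $\beta_q$ for $2\le q\le n+1$ determine $H$.

For each power of two $p$ with $1\le p\le(n+1)/2$, let $B_p$ be the submatrix whose row and column indices lie in $(p/2,4p)$. These intervals form three families, each consisting of disjoint intervals. Therefore
$$\sum_p\|B_p\|_*\le3\|H\|_*,\qquad\sum_p\|B_p\|_F^2\le3\|H\|_F^2.$$
Pad $B_p$ with zeros to size $8p$, keeping its indices, and let $W$ be the unitary Fourier matrix of that size. The diagonal entries $x_{p,l}$ of $WB_pW^T$ have $\ell_1$ norm at most $\|B_p\|_*$ and $\ell_2$ norm at most $\|B_p\|_F$.

For $q\in[2p,4p)$ with $q\le n+1$, the antidiagonal $i+j=q$ of $B_p$ has $n_q\ge p/2$ entries. Fourier inversion gives
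$$\beta_q=n_q^{-1}\sum_l x_{p,l}\,e^{2\pi \mathrm ilq/(8p)}.$$
As atoms, take the Toeplitz matrices whose values $\beta_q$ are $n_q^{-1}\cos(2\pi lq/(8p))$ or $n_q^{-1}\sin(2\pi lq/(8p))$ for these $q$, and zero for the other $q\le n+1$. Their coefficients are $\operatorname{Re}x_{p,l}$ and $-\operatorname{Im}x_{p,l}$. Each atom has at most $2p\cdot8p$ nonzero entries, of size at most $2/p$. The number of atoms is $16\sum p\le16n$. ∎

Call a matrix $Z$ *$\gamma$-small* if $|\operatorname{tr}Z|\le\gamma\sqrt n/4$ and
$$|\langle Z,H\rangle|\le\tfrac\gamma4\big(\|H\|_*+\sqrt r\|H\|_F\big)\quad\text{for all Toeplitz }H.$$

**Lemma 2.** *Let $V$ be a random matrix with $\mathbb E|\langle V,D\rangle|^p\le v(Cp)^p$ for all $p\ge2$ and $\|D\|_F\le1$. If*
$$N\ge C'(v/\gamma^2+1/\gamma)\log\frac n{r\delta},$$
*then the centered mean $Z$ of $N$ copies of $V$ is $\gamma$-small with probability at least $1-\delta$.*

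*Proof.* Put $\lambda=\gamma/20$ and $\zeta_i=\langle Z,A_i\rangle$. Bernstein's inequality gives $\mathbb P(|\zeta_i|>\lambda+x)\le2e^{-\Lambda(1+x/\lambda)}$ for $x\ge0$, where $\Lambda$ is a large multiple of $\log(n/(r\delta))$. Hence
$$\mathbb E\sum_i(|\zeta_i|-\lambda)_+^2\le64n\lambda^2e^{-\Lambda}\le r\lambda^2\delta/2.$$
The sum is thus at most $r\lambda^2$ with probability at least $1-\delta/2$. On that event, Lemma 1 gives $|\langle Z,H\rangle|\le\lambda\|x\|_1+\lambda\sqrt r\|x\|_2$, as required. Bernstein's inequality with $D=I/\sqrt n$ bounds the trace. ∎

**Lemma 3.** *Suppose that $\sum_{i>r}\lambda_i(L)\le2\sqrt r\,\varepsilon'$ and that $Z$ is $\gamma$-small. Then for every matrix $Y$ and every $\varrho>0$,*
$$\|\mathcal P_\gamma(Y+Z)/\varrho-\Sigma\|_F\le\max\{\varepsilon'/2,\ \|Y/\varrho-\Sigma\|_F+21\gamma\sqrt r/\varrho\}.$$

*Proof.* By homogeneity take $\varrho=1$. Write the error as $H=H_L+\Delta I$, where $H_L=L'-L$, and put $\zeta=\sum_{i>r}\lambda_i(L)$. Optimality gives
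$$\|H\|_F^2\le\langle Y-\Sigma+Z,H\rangle-\gamma\operatorname{tr}H_L.$$
Taking traces shows that $|\Delta|\sqrt n\le\|H\|_F+\|H_L\|_*/\sqrt n$. Together with $\|H_L\|_F\le\|H\|_F+|\Delta|\sqrt n$, this yields
$$\langle Z,H\rangle\le\gamma(\|H_L\|_*+\sqrt r\|H\|_F).$$

Let $x_1\le\dots\le x_n$ be the eigenvalues of $H_L$. Since $H_L\succeq-L$, we have $x_i\ge-\lambda_i(L)$. Summing $x_i+\Delta$ over $i>r$ gives $(n-r)\Delta\le\sqrt{n-r}\|H\|_F+\zeta$. As $r\le n/2$, it follows that $r\Delta_+\le\sqrt r\|H\|_F+\zeta$. Therefore
$$\|H_L\|_*-\operatorname{tr}H_L=2\sum_i(x_i)_-\le2(\sqrt r\|H\|_F+r\Delta_++\zeta)\le4\sqrt r\|H\|_F+4\zeta.$$
Altogether, $\|H\|_F^2\le(\|Y-\Sigma\|_F+5\gamma\sqrt r)\|H\|_F+4\gamma\zeta$. If $\|H\|_F\ge\varepsilon'/2$, divide by $\|H\|_F$. ∎

We now fix $X$ and study one update. By the first standard fact, $q_X(b)\ge0$ with probability at least $c$. Given $b$, the variable $q_X(a_0)$ has mean $-u^TXu\ge-1$, so it is at least $-1$ with probability at least $c$. The other conditions in $\mathcal E$ fail with probability tending to zero as $R\to\infty$, uniformly in $X$. We fix $R$ so that $\mathbb P(\mathcal E)\gtrsim1$.

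Until $h$ is fixed in the proof of Theorem 1, implied constants do not depend on $h$. Define
$$G(\tau)=\mathbb E[K(y-\psi_\tau)a_0b^T],\qquad F(\tau)=\mathbb E[K(y-\psi_\tau)\operatorname{sign}g],$$
$$B(\tau)=\mathbb E[K\psi_\tau a_0b^T],\qquad M(\tau)=\mathbb E[K|\psi_\tau|].$$
Since $a_0^TXb=0$, both $G(\tau)$ and $B(\tau)$ are orthogonal to $X$. The next lemma shows that the trial trace moves the update much less than it moves the statistic used to fit it.

**Lemma 4.** *For $\tau,\tau'\ge1.1$,*
$$\|B(\tau)-B(\tau')\|_F\lesssim h|M(\tau)-M(\tau')|,\qquad\|B(\tau)\|_F\lesssim hM(\tau).$$

*Proof.* If $T=\infty$, then $B=0$ by symmetry in $g$. Otherwise put $\sigma_\tau=\tau/\sqrt T$ and $\rho=g\mu/s_\tau$. For fixed $b$, write
$$-\partial_\tau\psi_\tau=\rho\,\theta'(\rho)\,\partial_\tau\log s_\tau=:f(g,q_X(a)).$$
The function $f$ is odd in its first argument and has the sign of $g$. By (4) and (5),
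$$|f|+|\partial_2f|\lesssim\frac{|g|}{\tau\sigma_\tau}e^{-cg^2/\sigma_\tau^2}.$$
Moreover $|f|\gtrsim|g|/(\tau\sigma_\tau)$ for $|g|\le c\sigma_\tau$. Consequently $-M'(\tau)\gtrsim\min(h,\sigma_\tau)^2/(\tau\sigma_\tau)$.

The reflection $g\mapsto-g$ preserves the Gaussian law, $K$ and $a_0b^T$. It changes $q_X(a)$ by at most $4Rh$. Pairing $g$ with $-g$, we obtain for $\|D\|_F\le1$
$$|\langle B'(\tau),D\rangle|\lesssim h\,\mathbb E|a_0^TDb|\int_0^h\frac{g}{\tau\sigma_\tau}e^{-cg^2/\sigma_\tau^2}dg\lesssim-hM'(\tau).$$
Integrate in $\tau$. For the second claim, use that $B$ and $M$ vanish as $\tau\to\infty$. ∎

Put $H=\Sigma-X$ and $\ell=\|H\|_F$. We use the following envelope, a function of $(a_0,b)$ only:
$$U=\|Hb\|+|q_H(b)|+\sup_{|g|\le1}\big(|z_H|+|q_H(a)|\big).$$
Expanding $a=a_0+gu$ and conditioning on $b$ shows that $\|U\|_{L^4}\lesssim\ell$. Also,
$$a^T\Sigma a=\tau_*+q_X(a)+q_H(a),\tag{6}$$
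and likewise for $b$. In particular, $s_\Sigma\lesssim\tau_*+U$ on $\{K=1\}$.

**Proposition 1.** *Let $\langle X,\Sigma\rangle\ge0$ and $\omega=h\ell/\max(\sigma_*,h,\ell)$. If $h$ is below an absolute constant, then*
$$\|G(\tau_*)\|_F+|F(\tau_*)|\lesssim\omega,\qquad\langle G(\tau_*),\Sigma\rangle\gtrsim\omega\ell.$$

*Proof.* Write $s_*,\psi_*$ for $s_{\tau_*},\psi_{\tau_*}$. Split $\psi_\Sigma-\psi_*=f_1+f_2$, where
$$f_1=\theta(z_\Sigma/s_*)-\theta(z_X/s_*),\qquad f_2=\theta(z_\Sigma/s_\Sigma)-\theta(z_\Sigma/s_*).$$
For $T=\infty$, take $f_1=\operatorname{sign}z_\Sigma-\operatorname{sign}z_X$ and $f_2=0$. Define
$$[f]=\Big\|1_{\mathcal E}\int_{-h}^h|f|\,dg\Big\|_{L^2}.$$
Then $\mathbb E|KfV|\le[f]\,\|V\|_{L^2}$ for every function $V$ of $(a_0,b)$.

*Upper bounds.* By (4) and (5), $|f_1|\lesssim\min(1,U/\sigma_*)$. This also covers the case $|z_\Sigma|>s_*/2$, since then $U\ge s_*/4$.

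The set of $g$ with $|z_X|\le2U$ has length $O(U)$. Off this set, $|f_1|\lesssim(U/\sigma_*)e^{-cg^2/\sigma_*^2}$, or $f_1=0$ if $T=\infty$. Hence
$$[f_1]\lesssim\min(h,\ h\ell/\sigma_*,\ \ell)=\omega.$$

Next we claim that
$$|f_2|\lesssim(U/\tau_*)\min\big(1,(h+U)/\sigma_*\big).$$
If $U\le c\tau_*$, then (6) gives $|\log(s_\Sigma/s_*)|\lesssim U/\tau_*$, and both arguments of $\theta$ lie in $[-\frac12,\frac12]$. The claim then follows from $|\rho\theta'(\rho)|\lesssim\min(1,\sqrt T|\rho|)$. If $U>c\tau_*$, its right side is bounded below, because $\sigma_*\le\tau_*$.

Therefore $[f_2]\lesssim(h+\ell)\omega$. Since $\ell\le\sqrt2$, taking $V=1$ and $V=a_0^TDb$ proves the first assertion.

*A good event.* Let $z_0=a_0^T\Sigma b=a_0^THb$. Given $b$, this is a centered Gaussian with variance $Q/\mu^2$, where $Q=\|Xb\|^2\|\Sigma b\|^2-(b^TX\Sigma b)^2$. Wick's formula gives
$$\mathbb EQ=1-\langle X,\Sigma\rangle^2+\operatorname{tr}(X^2\Sigma^2)-\operatorname{tr}(X\Sigma X\Sigma)\ge1-\langle X,\Sigma\rangle^2\ge\ell^2/2.$$
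By the Carbery–Wright and Markov inequalities, suitable constants make the event
$$\mathcal E'=\mathcal E\cap\{|z_0|\ge c\ell,\ U\le C\ell\}$$
have probability $\gtrsim1$. Now $z_H=z_0+gu^THb$. So on $\mathcal E'$, for $|g|\le h$ and $h$ small, $z_H$ has the sign of $z_0$ and $|z_H|\gtrsim\ell$.

*Lower bound for small $\ell$.* Since $\theta$ is monotone, $f_1z_H\ge0$ on $\{K=1\}$. Consider a point of $\mathcal E'$, say with $z_0>0$.

- If $\ell\le\sigma_*$, then (4) gives $f_1\gtrsim\ell/\sigma_*$ for $|g|\le c\min(h,\sigma_*)$.
- If $\ell>\sigma_*$ and $-c\min(h,\ell)\le g<0$, then $z_X<0$ and $z_\Sigma\gtrsim\ell$, so $f_1\gtrsim1$.

In both cases $\int_{-h}^h f_1\,dg\gtrsim\omega$. Thus $\mathbb E[Kf_1z_H]\gtrsim\omega\ell$, and
$$\langle G(\tau_*),\Sigma\rangle=\mathbb E[Kf_1z_H]-\mathbb E[Kf_1gu^THb]+\mathbb E[Kf_2z_0]\ge\big(c-C(h+\ell)\big)\omega\ell.$$
This proves the second assertion when $\ell$ is at most an absolute constant $\ell_0$.

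*Lower bound for $\ell>\ell_0$.* Take $h$ much smaller than $\ell_0$, and decompose differently:
$$\langle G(\tau_*),\Sigma\rangle=\mathbb E[K\psi_\Sigma z_\Sigma]-\mathbb E[K\psi_\Sigma gu^T\Sigma b]-\langle B(\tau_*),\Sigma\rangle.$$
We have $\psi_\Sigma z_\Sigma\ge0$ everywhere. On $\mathcal E'\cap\{|g|\le h\}$ we have $|z_\Sigma|\gtrsim\ell$ and $s_\Sigma\lesssim\tau_*$. The first term is therefore $\gtrsim h\ell\min(1,\ell/\sigma_*)=\omega\ell$.

Next, $M(\tau_*)\le[\psi_*]\lesssim h\min(1,h/\sigma_*)\le\omega$, and hence $[\psi_\Sigma]\lesssim\omega$. With Lemma 4, the other two terms are $O(h\omega)$. They are negligible for small $h$. ∎

**Lemma 5.** *Let $\tau\le t$ be a trial trace, and let $V=1$ or $V=a_0^TDb$ with $\|D\|_F\le1$. Then for $p\ge2$,*
$$\mathbb E|K(y-\psi_\tau)V|^p\le\min(1,\sigma+\ell)\,(Cp)^p.$$

*Proof.* By (3), $y\ne\operatorname{sign}g$ forces $|g|\mu\le U+|\xi|s_\Sigma$. Also $|\operatorname{sign}g-\psi_\tau|=\mathbb P_\xi(|g|\mu<|\xi|s_\tau)$, which is zero for $T=\infty$. Hence, on $\mathcal E$,
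$$\int_{-h}^h\mathbb E\big[|y-\psi_\tau|\ \big|\ a,b\big]\,dg\lesssim\min(1,U+\sigma).$$
Conclude by Cauchy–Schwarz, using $|y-\psi_\tau|\le2$ and $\|V\|_{L^{2p}}\lesssim p$. ∎

We can now bound the recovery error. The rank of $L$ only needs to be approximately $r$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$, $1\le r\le n/2$ and $1\le T\le\infty$. Let $\Sigma$ satisfy (2) and $\sum_{i>r}\lambda_i(L)\le\sqrt r\,\varepsilon$. If $T<\infty$, assume also that $\operatorname{tr}\Sigma\ge1.1$. If*
$$m\ge Cr\log\frac n{r\delta}\,\Big(\frac1\varepsilon+\frac{\sigma+\sigma^2}{\varepsilon^2}\Big),\tag{7}$$
*then $\|\hat X-\Sigma\|_F\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Put $\kappa_*=1/(1+\sigma_*)$, so that $\kappa_*\ge1/(1+\sigma)$.

*Initialization.* Let $S=\mathbb E[yab^T]$. With constant probability, $|z_\Sigma|\gtrsim1$ and $s_\Sigma\lesssim\tau_*$. Hence $\langle S,\Sigma\rangle=\mathbb E[\psi_\Sigma z_\Sigma]\gtrsim\kappa_*$.

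By Chebyshev's inequality, $s_\Sigma\ge\tau_*/2$ except with probability $O(\tau_*^{-2})$. The variables $a_ib_j$ are orthonormal, so $\|S\|_F^2\le\mathbb E\psi_\Sigma^2\lesssim\kappa_*^2$. Therefore $\varrho=\|S\|_F^2/\langle S,\Sigma\rangle$ satisfies $\varrho\asymp\kappa_*$ and $\|S/\varrho-\Sigma\|_F\le1-c$.

Choose $c_0$ small and use $Cr(1+\sigma)^2\log(n/(r\delta))$ sensors. Apply Lemma 2 with $v=1$ and Lemma 3 with $\varepsilon'=1$. With probability at least $1-\delta/2$, we get $\|\tilde X/\varrho-\Sigma\|_F\le\varepsilon_0$ for an absolute constant $\varepsilon_0<1$. It follows that $\hat\kappa\asymp\kappa_*$, and that $X_0$ makes an acute angle with $\Sigma$ whose sine is at most $\varepsilon_0$.

*One round.* Condition on the earlier batches. Suppose that the angle $\phi$ between $X=X_j$ and $\Sigma$ is acute, with $\sin\phi\le\varepsilon_j$. Then $\cos\phi\gtrsim1$ and $\sin\phi\le\ell\le\sqrt2\sin\phi$. Put $\delta_j=2^{j-J-1}\delta$, and give both batches the size
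$$N_j=\Big\lceil Cr\log\frac n{r\delta_j}\Big(\frac1{\varepsilon_j}+\frac{\sigma+\sigma^2}{\varepsilon_j^2}\Big)\Big\rceil.$$

Let $x=c_3\varepsilon_j/(1+\sigma)$, where $c_3$ is a small constant. For finite $T$, note that $F(\tau)=F(\tau_*)+M(\tau_*)-M(\tau)$. Let $\tau_-<\tau_*<\tau_+$ be the points of $[1.1,t]$, where they exist, at which $|M(\tau_\pm)-M(\tau_*)|=|F(\tau_*)|+x$. Then $F(\tau_-)\le-x$ and $F(\tau_+)\ge x$.

By Lemma 5 and Bernstein's inequality, $\hat F$ has the same signs at these points with probability at least $1-\delta_j/2$. Monotonicity then gives $|M(\hat\tau)-M(\tau_*)|\le|F(\tau_*)|+x$. By Lemma 4 and Proposition 1,
$$\|G(\hat\tau)-G(\tau_*)\|_F\lesssim h(\omega+x).$$
For $T=\infty$ this difference is zero.

The difference is orthogonal to $X$, so its inner product with $\Sigma$ is $O(h(\omega+x)\ell)$. We now fix $h$ so small that the term $h\omega\ell$ is absorbed by the lower bound in Proposition 1. From here on $h$ is an absolute constant, and so $\omega\asymp\kappa_*\ell$. Writing $G=G(\hat\tau)$, we have
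$$\langle G,\Sigma\rangle\ge\kappa_*(c\sin^2\phi-Cc_3\varepsilon_j^2),\qquad\|G\|_F\lesssim\kappa_*\varepsilon_j.$$
For $Y=X+\eta G/\hat\kappa$, the orthogonality $\langle G,X\rangle=0$ gives
$$\|Y\cos\phi-\Sigma\|_F^2\le(1-c\eta)\sin^2\phi+C(\eta c_3+\eta^2)\varepsilon_j^2\le(1-2c_1)^2\varepsilon_j^2,$$
once $\eta$, $c_3$ and then $c_1\le1/4$ are chosen small.

Set $c_2=c_1/21$. By Lemmas 2 and 5, $\eta(\hat G-G)/\hat\kappa$ is $\gamma_j$-small with probability at least $1-\delta_j/2$. The batch is large enough for this because
$$\frac{r(1+\sigma)^2\min(1,\sigma+\varepsilon_j)}{\varepsilon_j^2}+\frac{\sqrt r(1+\sigma)}{\varepsilon_j}\lesssim r\Big(\frac1{\varepsilon_j}+\frac{\sigma+\sigma^2}{\varepsilon_j^2}\Big).$$
Apply Lemma 3 with $\varepsilon'=\varepsilon_j>\varepsilon/\sqrt2$ and $\varrho=1/\cos\phi$. It shows that a positive multiple of $X_{j+1}$ lies within $(1-c_1)\varepsilon_j=\varepsilon_{j+1}$ of $\Sigma$. The new angle is therefore acute, with sine at most $\varepsilon_{j+1}$.

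*Conclusion.* After $J$ rounds, $\|\hat X-\Sigma\|_F\le\sqrt2\varepsilon_J\le\varepsilon$. The failure probabilities sum to at most $\delta$. As $J-j$ grows, $1/\varepsilon_j$ decreases geometrically, while $\log(1/\delta_j)$ grows linearly. The total number of sensors is therefore within the budget (7). ∎

**Remark 1.** If $\operatorname{rank}L\le r$ and $\delta=0.1$, solving (7) for $\varepsilon$ gives error $O(\varepsilon_*)$, where
$$\varepsilon_*=\min\Big\{1,\ \frac dm+\sqrt{\frac{(\sigma+\sigma^2)d}m}\Big\},\qquad d=r\log\frac nr.$$
Theorem 1 also applies to spectra without lines. Since $\operatorname{tr}L\le t$, the choice $r=\lceil t^2/\varepsilon^2\rceil$ is admissible whenever it is at most $n/2$.

## 4. A MATCHING LOWER BOUND

**Theorem 2.** *There are absolute constants $n_0$ and $c>0$ with the following property. Let $n\ge n_0$, $4\le r\le n/2$, $\sqrt r\le t\le\sqrt n$ and $1\le T\le\infty$. For every estimator based on $(a_k,b_k,y_k)_{k\le m}$, there is a $\Sigma$ as in (2), with $\operatorname{rank}L\le r$ and $\operatorname{tr}\Sigma\ge1.1$, on which the error is at least $c\varepsilon_*$ with probability at least $1/2$. One may take $\nu=0$ if $T=\infty$, or if $t=\sqrt r$ and $r\ge n_0$.*

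*Proof.* *Construction.* For $1\le j<n/2$, let $P_j$ be the rank-2 circulant projector at frequency $j/n$. Put $k=\lceil r/16\rceil$.

By the Varshamov–Gilbert lemma [17, Lemma 4.10], a set of size $N\ge4k$ has at least $\exp(ck\log(N/k))$ subsets of size $k$ with pairwise symmetric differences at least $k/2$. Apply this to the integers in $(n/4,n/2)$ to get a family $\mathcal W$ with $\log|\mathcal W|\gtrsim d$. For $w\in\mathcal W$ and $\varepsilon\le1/20$, set
$$\Sigma_w=P_1+\frac t{10q}P+\frac\varepsilon{\sqrt k}\sum_{j\in w}P_j,$$
where $P=I$ and $q=\operatorname{rank}P$. To obtain $\nu=0$, omit the middle term if $T=\infty$. If $t=\sqrt r$ and $r\ge n_0$, take instead $P=P_2+\dots+P_{\lfloor r/4\rfloor+1}$.

These matrices have a common norm in $[\sqrt2,C]$ and pairwise distances at least $\varepsilon$. Their ratio of trace to norm is at most $\sqrt2+t/5\le t$. It is at least $\sqrt2$, because the top eigenvalue is repeated. After normalization, which does not affect the bits, they therefore belong to the required class.

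Let $w$ be uniform on $\mathcal W$. We will show that
$$I(w;y\mid a,b)\lesssim\min\{\varepsilon,\ \varepsilon^2/(\sigma+\sigma^2)\}.\tag{8}$$
Taking $\varepsilon=c\varepsilon_*$ then makes the information in $m$ bits at most $\frac14\log|\mathcal W|$. Fano's inequality gives the theorem.

*A localization bound.* Let $\bar\Sigma=\mathbb E_w\Sigma_w$ and $H=\Sigma_w-\bar\Sigma$. Then $\operatorname{tr}H=0$ and $\|H\|_F\lesssim\varepsilon$. Define $\mu,u,g,a_0$ as in Section 2 with $\bar\Sigma$ in place of $X$, so that $\bar z:=z_{\bar\Sigma}=g\mu$. Since $\mu\ge\|P_1b\|$, we have $\mathbb E\mu^{-3/2}\lesssim1$.

Call $V\ge0$ *tame* if $V\le(1+|g|)^CV_0(a_0,b,w)$ with $\mathbb EV_0^3\lesssim1$. Integrating over $g$ and applying Hölder's inequality gives, for tame $V$,
$$\mathbb E\big[V(1+|\bar z|/x)^{-2}\big]\lesssim\min(1,x).\tag{9}$$
A polynomial $Q(a,b)$ of bounded degree and bounded $L^2$ norm has such an envelope, with $V_0=C(\mathbb E_gQ^2)^{1/2}$. By hypercontractivity, every fixed moment of this $V_0$ is bounded.

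*The case $\varepsilon\ge\sigma$.* By (3) and Markov's inequality,
$$\mathbb P(y\ne\operatorname{sign}\bar z\mid a,b)\le\varepsilon^4V/\bar z^4,\qquad V=8\varepsilon^{-4}\,\mathbb E_{w,\xi}[z_H^4+\xi^4s_{\Sigma_w}^4].$$
The polynomial $V$ is tame. The binary entropy of a probability $p$ is at most $2\sqrt p$. So the entropy of $y$ given $(a,b)$ is $\lesssim(1+V)(1+|\bar z|/\varepsilon)^{-2}$. By (9), the information is $O(\varepsilon)$, which is (8) in this case.

*The case $\varepsilon<\sigma$.* Reveal $\chi$ in (3). Then $y=1$ with probability $\Phi(x_w)$, where $\Phi$ is the normal distribution function and $x_w=\chi z_{\Sigma_w}/\sqrt{D_{\Sigma_w}}$. Define $\bar x$ in the same way from $\bar\Sigma$, and put $\Delta=|x_w-\bar x|$. The information is at most the expected divergence between the two Bernoulli laws.

Differentiate this divergence in its second argument, and use $\Phi'(x)\lesssim(1+|x|)\Phi(x)\Phi(-x)$. This gives
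$$\mathrm{KL}\big(\Phi(x_w)\,\|\,\Phi(\bar x)\big)\lesssim\Delta^2(1+|\bar x|+\Delta)e^{-(|\bar x|-\Delta)_+^2/2}\lesssim\frac{\Delta^2(1+\Delta)^3}{(1+|\bar x|)^2}.$$

Let $P'$ project onto the part of the range of $P$ orthogonal to $b$ and $u$. Put $A=q/(\|Pb\|\,\|P'a\|)$, which is a function of $(a_0,b)$. Both $\Sigma_w$ and $\bar\Sigma$ dominate $tP/(10q)$, so their Gram determinants $D$ are at least $t^2/(10A)^2$. The two squared norms in $A$ are chi-squared with at least $q-2$ degrees of freedom. Hence $\mathbb EA^{90}\lesssim1$ if $n_0$ is large.

Because $\operatorname{tr}H=0$, we have $\|D_{\Sigma_w}-D_{\bar\Sigma}\|_{L^2}\lesssim\varepsilon t$. Moreover,
$$\Delta\lesssim\frac{\chi\varepsilon}t(1+A)^3\Big(\frac{|z_H|}\varepsilon+\frac{|\bar z|\,|D_{\Sigma_w}-D_{\bar\Sigma}|}{\varepsilon t^2}\Big),\qquad\frac1{(1+|\bar x|)^2}\lesssim\frac{1+D_{\bar\Sigma}/t^2}{(1+\chi|\bar z|/t)^2}.$$
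The divergence is thus at most a tame variable times
$$(\chi\varepsilon/t)^2(1+\chi\varepsilon/t)^3(1+\chi|\bar z|/t)^{-2}.$$
Apply (9) and average over $\chi$, using $\sqrt T\varepsilon/t<1$. The result is $O((\varepsilon/\sigma)^2\min(1,\sigma))$, which is (8). ∎

**Remark 2.** In the range of Theorem 2, the minimax error is of order $\varepsilon_*$. Taking $\nu=0$ and $t=\sqrt r$ gives (1). For a fixed small target $\varepsilon$, the required number of sensors falls like $1/T$ until $T\approx t^2$. It then falls like $1/\sqrt T$ until $T\approx t^2/\varepsilon^2$. Beyond that point, further snapshots gain only a constant factor.

## 5. CONCLUSIONS

Zero-threshold rank-1 bits determine a low-rank PSD Toeplitz matrix, up to scale, with no bias floor. When the trace bound is fixed, the number of sensors needed grows only logarithmically in $n$. In the range of Theorem 2, the dependence on rank, dimension, accuracy and number of snapshots is sharp up to constants.

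The upper bound holds for each fixed matrix, and it assumes Gaussian snapshots and known $r,t,T$. The lower bound concerns this measurement scheme. Nearly rank-1 matrices at finite $T$, and guarantees holding for all matrices simultaneously, are not covered.
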